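\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{E}}

\begin{document}

\title{Composite Neural Network: The Optimal Probability and Margin of Outperforming Every Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite neural network joins frozen pre-trained components by trainable units. Yang and Chen gave the bound $(K+1)/\sqrt N$ for the probability that a single-layer composite of $K$ components fails to beat all of them on $N$ training examples. Their bound grows with $K$, weakens with depth, and does not say how large the improvement is. This work determines the optimal guarantee for arbitrary linearly independent components and independent labels that put mass at most $p$ on any open unit interval. For fixed $p\le 1/2$ and $K=o(N)$, the worst-case failure probability is $(\alpha_p+o(1))Kp^K/\sqrt N$ with an explicit constant $\alpha_p$. For $K=O(\sqrt N)$ and small $t$, the worst-case probability of improving by at most $t^2/N$ has exact order $Kp^K(t+N^{-1/2})$. We also determine the exponent for margins up to order $K/N$.

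These results hold for every architecture and every depth, and need no bound on moments or condition numbers. They rest on small-ball inequalities for projections that lose no constant factor per dimension. For networks with skip connections we also characterize failure exactly.
\end{abstract}

\section{Introduction}
Prediction problems with many data sources are often solved piece by piece. Separate models are trained on separate sources, their weights are frozen, and a small trainable network is placed on top. Yang and Chen~\cite{YC,YC2} called the result a composite neural network and applied it to air-quality forecasting. The design saves training effort, but it is only worthwhile if the composite does better than its best component.

The main theorem of~\cite{YC} addresses this point. For $K<2\sqrt N-1$ linearly independent components and $N$ examples, it states that some single-layer composite has strictly smaller training loss than every component, with probability at least $1-(K+1)/\sqrt N$. For $H$ hidden layers the stated probability is $(1-(K+1)/\sqrt N)^H$. These bounds become weaker as components or layers are added. They also allow the improvement to be arbitrarily small, which matters because components trained for the same target are often nearly collinear.

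The statement in~\cite{YC} does not specify a probability space. Its proof fixes the labels and gives a component a random direction. In that model the failure probability is in fact zero, for a simple reason (Proposition~\ref{prop:random}). The question has substance when the frozen components are arbitrary and the labels are noisy and possibly discrete, like class indicators or rounded sensor readings. We solve it in this setting. For example, when no label value has probability above $1/2$ and $N>2K$, we replace
\[
\frac{K+1}{\sqrt N}\qquad\text{by}\qquad \frac{K}{2^K}\sqrt{\frac{2}{\pi(N-2K)}},
\]
and this is asymptotically exact whenever $K=o(N)$.

We make three contributions. (1) We find the worst-case failure probability of a single-layer composite network and prove matching upper and lower bounds on the distribution of its margin. (2) We prove the small-ball inequalities that these bounds require. (3) We show that the same bounds are optimal at every depth, and that skip connections remove failure altogether when the components separate the examples and none of them is perfect. As in~\cite{YC}, all the theorems concern training loss.

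Section II fixes the notation, and Section III presents the results and the main steps. Section IV explains how the networks are obtained. Related work is discussed in Section V and remaining questions in Section VI. Complete proofs are in the appendix.

\section{Concept of Composite Neural Network}
Let $f_1,\dots,f_K$ be real-valued pre-trained components, and let $(\mathbf x^{(i)},y_i)$, $i\in[N]$, be the training examples. For a function $g$, write $\vec g=(g(\mathbf x^{(1)}),\dots,g(\mathbf x^{(N)}))$ and $\Loss(g)=\|\vec g-\vec y\|^2/N$.

An \emph{architecture} is a finite directed acyclic graph whose sources are the components and whose only sink is the output. A hidden node computes $\sigma(L(\cdot))$ of its predecessors, and the output computes $L(\cdot)$ of its predecessors. Here $\sigma$ is the activation function, and each $L$ is an affine map with its own free weights. We write $\mathbf\Theta$ for all the weights and $g_{\mathbf\Theta}$ for the resulting function. The \emph{single-layer} network of~\cite{YC} has one hidden node:
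\[
g_{\mathbf\Theta}=L_{(1)}(\sigma(L_{(0)}(f_1,\dots,f_K))).
\]
The \emph{cascade} of depth $H$ has one node per layer, and each node also sees the components:
\[
g_0=0,\qquad g_h=\sigma(L_{(h-1)}(g_{h-1},f_1,\dots,f_K))\quad(h\in[H]),\qquad g_{\mathbf\Theta}=L_{(H)}(g_H).
\]

The \emph{gain} of an architecture is
\[
\Gamma=\min_{j\in[K]}\Loss(f_j)-\inf_{\mathbf\Theta}\Loss(g_{\mathbf\Theta}).
\]
Thus $\Gamma>a$ means that some weights beat every component by more than $a$. The ``No-Worse'' property of~\cite{YC} is $\Gamma>0$. Adding non-instantiated (untrained) components cannot reduce the gain, since they can be given weight zero.

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{r|l}
\toprule
$\vec 1,\ \vec e_i$ & the all-ones vector and the standard basis vectors of $\R^N$\\
$V$ & $\operatorname{span}(\vec 1,\vec f_1,\dots,\vec f_K)$\\
$P_W$ & orthogonal projection onto a subspace $W$\\
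$\|P_W\vec e_i\|^2$ & the \emph{leverage} of example $i$ in $W$; the leverages sum to $\dim W$\\
$c,\ C$ & positive constants depending only on $p$, which may change between occurrences\\
$\delta,\ \eta,\ \kappa$ & $\delta=p\sqrt{1-p}/64$, \ $\eta=p^2(1-p)/900$, \ $\kappa=21/(1-p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}
Fix $p\in(0,1)$. A real random variable is \emph{$(p,s)$-spread} if it lies in each open interval of length $s$ with probability at most $p$. We use three assumptions.
\begin{enumerate}
\item[A1.] The vectors $\vec 1,\vec f_1,\dots,\vec f_K$ are fixed and linearly independent. In particular $K<N$.
\item[A2.] The labels $y_1,\dots,y_N$ are independent and $(p,s)$-spread, where $s>0$.
\item[A3.] The activation $\sigma$ has a nonzero derivative at some point $z_0$.
\end{enumerate}
Assumption A1 is taken from~\cite{YC}. Assumption A3 is weaker than its counterpart there and includes ReLU. The labels need not be identically distributed or have any moments. Integer labels whose values have probability at most $p$ satisfy A2 with $s=1$, and real labels with atoms of mass less than $p$ satisfy it for some $s$. Random inputs, and components trained on other data, are covered by conditioning. We do not exclude a perfect component; that event counts as a failure.

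Let $Y$ take each of the values $0,1,\dots,\lfloor1/p\rfloor-1$ with probability $p$, and the value $\lfloor 1/p\rfloor$ with the remaining probability. Put
\[
\alpha_p=(2\pi\operatorname{Var}Y)^{-1/2},\qquad\text{so that}\quad\alpha_{1/2}=\sqrt{2/\pi}.
\]

\subsection{Single-Layer Composite Network}
For given $N$, $K$ and $\sigma$, define
\[
\Pi(t)=\sup\ \Pr\{\Gamma\le s^2t^2/N\},
\]
where the supremum is over all components satisfying A1 and all label distributions satisfying A2. In particular, $\Pi(0)$ is the worst-case failure probability. Dividing labels and components by $s$ shows that $\Pi$ does not depend on $s$, so we take $s=1$ in the proofs.

\begin{theorem}\label{thm:single}
Let $1\le K<N$ and let $\sigma$ satisfy A3. The single-layer composite network has the following properties.
\begin{enumerate}
\item[(a)] \emph{Failure probability.} If $N\to\infty$ and $K=o(N)$, then
\[
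\Pi(0)\le(\alpha_p+o(1))\frac{Kp^K}{\sqrt N},
\]
with equality if $p\le1/2$. If $p=1/2$, then for all $N>2K$,
\[
\Pi(0)\le \frac{K}{2^K}\sqrt{\frac2{\pi(N-2K)}}.
\]
\item[(b)] \emph{Small margins.} For $0\le t\le\delta$,
\[
cKp^K\Big(t+\frac1{\sqrt N}\Big)\le\Pi(t)\le Kp^K\min\Big\{p,\ C\Big(1+\frac K{\sqrt N}\Big)^3\Big(t+\frac1{\sqrt N}\Big)\Big\}.
\]
\item[(c)] \emph{Large margins.} For $1\le t\le c\sqrt K$,
\[
p^K\Big(\frac{eK}{t^2}\Big)^{t^2/4}\le\Pi(t)\le p^K\Big(\frac{eK}{t^2}\Big)^{Ct^2}.
\]
\end{enumerate}
\end{theorem}

In the whole range $K<2\sqrt N-1$ of~\cite{YC}, the two sides of (b) agree up to a constant factor. For every $K<N$, part (b) gives a margin $s^2\delta^2/N$ with probability at least $1-Kp^{K+1}$, however close the components are to being collinear. For small $\epsilon$ and $K\ge1/\epsilon$, part (c) gives a margin $\epsilon s^2K/N$ except with probability $(p(e/\epsilon)^{C\epsilon})^K$. The upper bounds in (a) use only independence and the bound $p$ on the atoms of the labels.

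The first step is the rescaling of the activation used in~\cite{YC}.

\begin{lemma}\label{lem:reduce}
Under A3, for every architecture, each vector of $V$ is a limit of output vectors $\vec g_{\mathbf\Theta}$. Consequently
\[
N\Gamma\ge\min_{j\in[K]}\|P_V(\vec y-\vec f_j)\|^2 .
\]
\end{lemma}

From now on, $\vec z\in\R^N$ denotes a random vector with independent $(p,1)$-spread coordinates, such as $\vec y-\vec f_j$. We must bound $\Pr\{\|P_V\vec z\|\le t\}$, and we distinguish two cases.
\begin{itemize}
\item Case 1: $t=0$, where the argument is combinatorial.
\item Case 2: $t>0$, where it is geometric and Fourier-analytic.
\end{itemize}

(\textbf{Case 1}) Let $\rho(n)$ be the supremum of $\Pr\{X_1+\dots+X_n=x\}$ over $x$ and over independent real variables whose atoms have mass at most $p$. Clearly $\rho(1)=p$ and $\rho$ is nonincreasing. We quote two known bounds.

\begin{lemma}\label{lem:LO}
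As $n\to\infty$, $\rho(n)\le(\alpha_p+o(1))/\sqrt n$ \emph{\cite[Corollary 2]{JK}}. If $p=1/2$, then $\rho(n)=2^{-n}\binom n{\lfloor n/2\rfloor}$ for all $n$ \emph{(Rogozin; see \cite{LR} and \cite[Section 3]{JK})}.
\end{lemma}

Let $\rho(N,d)$ be the maximum of $\rho(n_1)\cdots\rho(n_d)$ over positive integers with $n_1+\dots+n_d=N$. The bias vector $\vec 1$ ensures that every example enters the equations $P_V\vec z=0$. Putting these equations in block-triangular form gives the following.

\begin{lemma}\label{lem:flag}
If $\vec 1\in W$ and $\dim W=d$, then $\Pr\{P_W\vec z=0\}\le\rho(N,d)$. If $d=o(N)$, then
\[
\rho(N,d)\le(\alpha_p+o(1))\,p^{d-1}/\sqrt N .
\]
If $p=1/2$ and $N>2d-2$, then $\rho(N,d)\le2^{1-d}\sqrt{2/(\pi(N-2d+2))}$.
\end{lemma}

(\textbf{Case 2}) A block-triangular form relies on exact zeros and gives no control of $\|P_V\vec z\|$. Bounds of the form $(C_0p)^d$, with a constant $C_0>1$~\cite{RV}, lose an exponential factor. We avoid this loss in two steps. First we remove examples of large leverage. Each one costs one dimension and contributes a factor $p$.

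\begin{lemma}\label{lem:pivot}
Let $W\subseteq\R^N$ be a subspace and let $\vec v_i=P_W\vec e_i$. There is a set $S\subseteq[N]$, of size $k$ say, such that the subspace $U=\{\vec u\in W:u_i=0\text{ for all }i\in S\}$ has the following properties.
\begin{enumerate}
\item[(i)] $\dim U=\dim W-k$, and every leverage in $U$ is at most $\eta$.
\item[(ii)] The Gram matrix $G$ of $(\vec v_i)_{i\in S}$ is invertible, and $\operatorname{tr}G^{-1}\le k/\eta$.
\item[(iii)] Put $Q=P_W-P_U$. Conditionally on $(z_i)_{i\notin S}$, for every $\tau>0$,
\[
\Pr\{\|Q\vec z\|\le\delta\}\le p^k,\qquad \E\, e^{-\|Q\vec z\|^2/(2\tau^2)}\le\big(p+e^{-\eta/(8\tau^2)}\big)^k .
\]
\end{enumerate}
\end{lemma}

In the remaining subspace all leverages are small, and a Fourier estimate gives a factor below $p$ per dimension. We need a version of this estimate in which the exponents can be shifted towards chosen examples.

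Let the columns of an $N\times d$ matrix $A$ be an orthonormal basis of $W$, and let $A_B$ consist of the rows indexed by $B$. By the Cauchy--Binet formula, $\mu(B)=\det(A_B)^2$ is a probability distribution on the $d$-subsets of $[N]$, and $\mu\{B\ni i\}$ is the leverage of $i$.

\begin{lemma}\label{lem:fourier}
Let $\mathcal B$ be a family of $d$-subsets with $\mu(\mathcal B)>0$, and put $\nu_i=\mu\{B\ni i\mid B\in\mathcal B\}$. For every $\tau>0$,
\[
\E\, e^{-\|P_W\vec z\|^2/(2\tau^2)}\le\mu(\mathcal B)^{-1/2}\prod_{i=1}^N\Big(e\min\{1,\kappa(\nu_i+\tau^2)\}\Big)^{\nu_i/2}.
\]
\end{lemma}

Together the two steps give our main technical result.

\begin{lemma}\label{lem:ball}
Let $W\subseteq\R^N$ be any subspace of dimension $d\ge1$.
\begin{enumerate}
\item[(i)] $\Pr\{\|P_W\vec z\|\le\delta\}\le p^d$.
\item[(ii)] For $0<t\le\sqrt d$, $\Pr\{\|P_W\vec z\|\le t\}\le p^d(ed/t^2)^{5t^2/\eta}$.
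\item[(iii)] If $\vec 1\in W$, then for $0\le t\le\delta$,
\[
\Pr\{\|P_W\vec z\|\le t\}\le Cp^{d-1}\Big(1+\frac{d-1}{\sqrt N}\Big)^3\Big(t+\frac1{\sqrt N}\Big).
\]
\end{enumerate}
\end{lemma}

Part (iii) is the delicate one, because $\vec 1$ does not vanish on the removed examples. We replace it by a vector that vanishes there and is still correlated with $\vec 1$. We then take $\mathcal B$ to be the family of sets containing an example of very small leverage.

Lemmas~\ref{lem:reduce}, \ref{lem:flag} and~\ref{lem:ball} give the upper bounds in Theorem~\ref{thm:single}. All the lower bounds come from the next example with $M=K+1$.

\begin{example}\label{ex:sharp}
Let $K+1\le M\le N$, put $n=N-M+1$, and let $Y_1,\dots,Y_N$ be independent copies of $Y$. Define
\[
\big(f_j(\mathbf x^{(i)}),\,y_i\big)=
\begin{cases}
(\mathbf 1\{i=j\},\ Y_i), & i\le K,\\
(i,\ i+Y_i), & K<i<M,\\
(0,\ (-1)^iY_i), & i\ge M.
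\end{cases}
\]
Then A1 and A2 hold with $s=1$. Every composite network is constant on the last $n$ examples, so it cannot do better than fitting the other labels exactly and predicting the mean label there. With $Z=\sum_{i\ge M}(-1)^iY_i$, this gives
\begin{equation}\label{eq:example}
N\Gamma\le\min_{j\in[K]}\sum_{i<M}(Y_i-\mathbf 1\{i=j\})^2+\frac{Z^2}n
\end{equation}
for every architecture and every activation.
\end{example}

For a direct comparison with~\cite{YC}, we also treat fixed labels and random components. This case is much easier.

\begin{proposition}\label{prop:random}
Let $N\ge2$, fix $\vec y$, and assume A3. If each $\vec f_j$ has a density, or has a rotation-invariant law with no atom at $0$, then $\Gamma>0$ almost surely. If instead the $KN$ outputs $f_j(\mathbf x^{(i)})$ are independent with atoms of mass at most $p$, then
\[
\Pr\{\Gamma=0\}\le K(C/N)^{K/2}+Ke^{-(1-p)^2N/2}.
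\]
Both statements hold for every architecture.
\end{proposition}

\subsection{Complicated Composite Network}
Following~\cite{YC}, we consider two ways of enlarging the network.
\begin{itemize}
\item[Q1:] How much is gained by adding components?
\item[Q2:] How does the guarantee change when layers are added?
\end{itemize}

For Q1, let $V'\supset V$ be the span after the new components are added. The least-squares loss falls by $\|P_W\vec y\|^2/N$, where $W=V'\cap V^\perp$. Lemmas~\ref{lem:reduce} and~\ref{lem:ball}(i) therefore give the following.

\begin{corollary}
Suppose that $m\ge1$ components are added and that A1--A3 hold for the enlarged family. With probability at least $1-p^m$, some weights of the enlarged network beat every affine combination of $f_1,\dots,f_K$ by more than $s^2\delta^2/N$.
\end{corollary}

For Q2, call two examples equivalent if every component takes the same value on both. Let $M$ be the number of equivalence classes; under A1, $M\ge K+1$. Let $\bar y$ be obtained from $\vec y$ by averaging within each class.

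\begin{theorem}\label{thm:deep}
Assume A1 and A3.
\begin{enumerate}
\item[(a)] All the upper and lower bounds of Theorem~\ref{thm:single} hold for every architecture, with the same constants.
\item[(b)] Consider a cascade of depth $H\ge2$, with $\sigma$ continuous and not a polynomial. Then $\Gamma=0$ if and only if $\bar y=\vec f_j$ for some $j$. Under A2, this has probability at most $K\rho(N,M)$. For $M=o(N)$ the probability is therefore at most
\[
(\alpha_p+o(1))\frac{Kp^{M-1}}{\sqrt N},
\]
and this is attained if $p\le1/2$.
\item[(c)] Let $M=N$ and $1\le k\le N$. For a logistic cascade of depth $H\ge2k+1$ and for every $\vec y\in\R^N$,
\[
\Gamma\ge\frac{\min_j\Loss(f_j)}{2(1+\ln k+N/k)}.
\]
\end{enumerate}
\end{theorem}

Part (a) removes the dependence on $H$ from the bound of~\cite{YC}. If the components separate the examples, that is, if $M=N$, part (b) shows that two layers succeed for all labels unless a component is perfect. One layer is not enough for this.

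\begin{example}
Take $K=1$, $\vec f_1=(0,1,2,3)$ and $\vec y=\vec f_1+\frac18(-1,3,-3,1)$. Let $\vec g$ be the output of a single-layer logistic network, let $d_1,d_2,d_3$ be its successive differences, and put $D=\|\vec g-\vec f_1\|$. Then
\[
\|\vec y-\vec g\|^2-\|\vec y-\vec f_1\|^2=D^2-\tfrac14(d_1-2d_2+d_3).
\]
The vector $\vec g$ is either increasing or nonincreasing. In the first case $d_2^2\ge d_1d_3$, because $x\mapsto\sigma(x+w)-\sigma(x)$ is log-concave for $w>0$. Hence
\[
d_1-2d_2+d_3\le(\sqrt{d_1}-\sqrt{d_3})^2\le2(d_1-1)^2+2(d_3-1)^2\le4D^2.
\]
In the second case $D\ge\sqrt5$, and $d_1-2d_2+d_3\le\sqrt{20}\,D\le4D^2$. So $\Gamma=0$, although $M=N$ and $f_1$ is not perfect.
\end{example}

\section{Composite Network Construction}
The networks behind Theorem~\ref{thm:single} and Theorem~\ref{thm:deep}(a) require no nonconvex optimization. One computes the least-squares coefficients of $\vec y$ on $\vec1,\vec f_1,\dots,\vec f_K$ and passes this affine combination through the rescaled activation
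\begin{equation}\label{eq:scaled}
\sigma_\epsilon(u)=\frac{\sigma(z_0+\epsilon u)-\sigma(z_0)}{\epsilon\,\sigma'(z_0)}
\end{equation}
with small $\epsilon$. This is the construction of~\cite{YC}. Our lower bounds show that no other architecture or training method improves on its worst-case guarantee beyond the gaps in Theorem~\ref{thm:single}.

The cascades in Theorem~\ref{thm:deep}(b) and (c) add a correction to the best component. In (b) the correction is one unit that is correlated with the residual. In (c) it is a multiple of the indicator of at most $k$ examples with large residuals.

\section{Related Work}
\textbf{Composite Networks and Ensembles.} The closest results are those of Yang and Chen~\cite{YC,YC2}, from whom we take the question and the reduction to affine combinations. Such combinations also underlie stacking~\cite{Wolpert,Breiman}. Chen, Klusowski and Tan~\cite{CKT} prove that a stack of suitably nested least-squares fits has smaller expected risk than the selected fit under Gaussian noise. Their components are fitted to the same labels and their criterion is risk, so their result and ours do not imply one another.

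\textbf{Anti-Concentration.} Lemma~\ref{lem:LO} descends from the Littlewood--Offord inequality of Erd\H os~\cite{Erdos}. Odlyzko's argument~\cite{Odlyzko} gives $\Pr\{P_W\vec z=0\}\le p^d$, and Lemma~\ref{lem:flag} combines these two ideas. Lemma~\ref{lem:ball}(i) shows that Odlyzko's bound holds unchanged for a ball whose radius is independent of $d$ and $N$. Inequalities of Hal\'asz type~\cite{Halasz,FJZ} give higher powers of $N^{-1/2}$ when there are many disjoint sets of examples of high rank, which A1 does not guarantee.

Rudelson and Vershynin~\cite{RV} bound the probability of a ball of radius of order $\sqrt d$ by $(C_0p)^d$, with an absolute constant $C_0$. Livshyts, Paouris and Pivovarov~\cite{LPP} obtain sharp constants for bounded densities. Song and Wang~\cite{SW} give an almost optimal small-ball bound for Bernoulli vectors and almost orthogonal systems. Theorem~\ref{thm:single}(b) needs the exact base $p$ together with the factor $t+N^{-1/2}$, and to our knowledge Lemma~\ref{lem:ball}(i) and (iii) are new.

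Our division into large and small leverages follows Ball's approach to cube slicing~\cite{Ball}, which is also used in~\cite{RV,LPP}. Lemma~\ref{lem:fourier} replaces the Brascamp--Lieb step of that approach by H\"older's inequality over a conditioned determinantal measure; see~\cite{Lyons} for these measures and their negative correlations. Its one-dimensional estimate is in the style of Esseen~\cite{Esseen}. Choosing coordinates by maximizing a determinant is familiar from rank-revealing factorizations~\cite{GE}.

\textbf{Cascades.} Adding a unit correlated with the residual is the idea of cascade-correlation~\cite{FL}. Theorem~\ref{thm:deep}(b) combines it with the density theorem of~\cite{LLPS}. Part (c) uses a stack of single threshold units, as in Rojas~\cite{Rojas}.

\section{Conclusions}
For independent noisy labels and $K=o(N)$, the worst-case probability that a composite network fails to beat its components has order $Kp^K/\sqrt N$ at every depth. It decays exponentially in the number of components. The improvement also comes with a margin that does not depend on how nearly collinear the components are.

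Some gaps remain. We do not determine the leading constant in Theorem~\ref{thm:single}(a) for $p>1/2$, or the order of $\Pi(t)$ for $\delta<t<1$. We also do not know whether the factor $(1+K/\sqrt N)^3$ can be removed when $K\gg\sqrt N$. Finally, a strict improvement in test loss would need further assumptions, since a component may already equal the regression function.

\begin{thebibliography}{99}
\bibitem{YC} M.-C. Yang and M. C. Chen, ``Composite neural network: Theory and application to PM2.5 prediction,'' \emph{IEEE Trans. Knowl. Data Eng.}; arXiv:1910.09739.
\bibitem{YC2} M.-C. Yang and M. C. Chen, ``Theoretical investigation of composite neural network,'' arXiv:1910.09351.
\bibitem{JK} T. Ju\v{s}kevi\v{c}ius and V. Kurauskas, ``On Littlewood--Offord problem for arbitrary distributions,'' full version, arXiv:1912.08770.
\bibitem{LR} I. Leader and A. J. Radcliffe, ``Littlewood--Offord inequalities for random variables,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.
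\bibitem{RV} M. Rudelson and R. Vershynin, ``Small ball probabilities for linear images of high dimensional distributions,'' \emph{Int. Math. Res. Not.}, 2015; arXiv:1402.4492.
\bibitem{Wolpert} D. H. Wolpert, ``Stacked generalization,'' \emph{Neural Networks}, vol. 5, 1992.
\bibitem{Breiman} L. Breiman, ``Stacked regressions,'' \emph{Machine Learning}, vol. 24, 1996.
\bibitem{CKT} X. Chen, J. Klusowski, and Y. S. Tan, ``Error reduction from stacked regressions,'' arXiv:2309.09880.
\bibitem{Erdos} P. Erd\H os, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\bibitem{Odlyzko} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.
\bibitem{Halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol. 8, 1977.
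\bibitem{FJZ} A. Ferber, V. Jain, and Y. Zhao, ``On the number of Hadamard matrices via anti-concentration,'' arXiv:1808.07222.
\bibitem{LPP} G. Livshyts, G. Paouris, and P. Pivovarov, ``On sharp bounds for marginal densities of product measures,'' arXiv:1507.07949.
\bibitem{SW} Z. Song and H. Wang, ``Rank deficiency of Bernoulli random matrices for growing corank,'' arXiv:2607.00495.
\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1376, Springer, 1989.
\bibitem{Lyons} R. Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol. 98, 2003.
\bibitem{Esseen} C. G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 5, 1966.
\bibitem{GE} M. Gu and S. C. Eisenstat, ``Efficient algorithms for computing a strong rank-revealing QR factorization,'' \emph{SIAM J. Sci. Comput.}, vol. 17, 1996.
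\bibitem{FL} S. E. Fahlman and C. Lebiere, ``The cascade-correlation learning architecture,'' in \emph{Advances in Neural Information Processing Systems 2}, 1990.
\bibitem{LLPS} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol. 6, 1993.
\bibitem{Rojas} R. Rojas, ``Networks of width one are universal classifiers,'' in \emph{Proc. Int. Joint Conf. Neural Networks}, 2003.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}

\appendix[Details of Proofs]
We use the following relations between the constants:
\begin{equation}\label{eq:const}
2\delta<\sqrt\eta,\qquad 3e\kappa\eta\le(p/2)^2 .
\end{equation}
We also use Markov's inequality in the form
\begin{equation}\label{eq:markov}
\Pr\{\|P_W\vec z\|\le t\}\le e^{t^2/(2\tau^2)}\,\E\, e^{-\|P_W\vec z\|^2/(2\tau^2)}.
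\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By A3, the function $\sigma_\epsilon$ in~\eqref{eq:scaled} tends to the identity uniformly on bounded sets as $\epsilon\to0$. A hidden node may use $\sigma_\epsilon$ in place of $\sigma$, because the affine changes can be absorbed into the adjacent maps $L$.

Fix $\theta_0,\dots,\theta_K$. Keep one outgoing edge at each node other than the output, and give all other edges weight zero. Every component then has exactly one kept path to the output. Give weight $\theta_j$ to the kept edge leaving $f_j$, and weight one to the other kept edges. Use bias $\theta_0$ at the output and zero elsewhere. As $\epsilon\to0$, the output vector tends to $\theta_0\vec1+\sum_j\theta_j\vec f_j$.

It follows that $N\inf_{\mathbf\Theta}\Loss(g_{\mathbf\Theta})\le\|\vec y-P_V\vec y\|^2$. Since $\vec f_j\in V$, we also have $N\Loss(f_j)=\|\vec y-P_V\vec y\|^2+\|P_V(\vec y-\vec f_j)\|^2$. Subtracting proves the lemma.
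\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
Let $a_1,\dots,a_N\in\R^d$ be the rows of a matrix whose columns are a basis of $W$. They span $\R^d$, and none is zero because $\vec1\in W$. The event in question is $\sum_iz_ia_i=0$.

Choose an ordered basis of $\R^d$ from among these rows. Let $I_l$ be the set of $i$ for which the last nonzero coordinate of $a_i$ in this basis is the $l$th. The sets $I_1,\dots,I_d$ are nonempty and partition $[N]$. The $l$th equation involves only the variables in $I_l\cup\dots\cup I_d$, and all its coefficients on $I_l$ are nonzero. Expose the variables in the order $I_d,\dots,I_1$. Given the earlier blocks, the $l$th equation holds with probability at most $\rho(|I_l|)$. This proves the first claim.

For the second, use Lemma~\ref{lem:LO} to choose $b$ with $\rho(n)\le p\sqrt{b/n}$ for all $n$. Fix $\epsilon\in(0,1)$ and let $n_1$ be the largest part. If $n_1\ge(1-\epsilon)N$, then
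\[
\prod_l\rho(n_l)\le p^{d-1}\rho(n_1)\le\frac{(\alpha_p+o(1))\,p^{d-1}}{\sqrt{(1-\epsilon)N}} .
\]
Otherwise, those of $n_2,\dots,n_d$ that are at least $2b$ have sum at least $\epsilon N-2bd\ge\epsilon N/2$ for large $N$. A product of numbers that are each at least $2$ is at least their sum. Applying this to the corresponding ratios $n_l/b$ gives
\[
\prod_l\rho(n_l)\le p^d\sqrt{\frac b{n_1}}\sqrt{\frac{2b}{\epsilon N}}=o\big(p^d/\sqrt N\big),
\]
since $n_1\ge N/d\to\infty$. Now let $\epsilon\to0$.

For $p=1/2$ we have $\rho(n)=u_{\lceil n/2\rceil}$, where $u_m=4^{-m}\binom{2m}m\le(\pi m)^{-1/2}$. The ratio $u_{m+1}/u_m=(2m+1)/(2m+2)$ increases with $m$, so $u_mu_{m'}\le u_1u_{m+m'-1}$ for $m,m'\ge1$. Hence $\prod_l\rho(n_l)\le2^{1-d}u_m$, where $m=\sum_l\lceil n_l/2\rceil-d+1\ge N/2-d+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Choose $S$ to maximize $\eta^{-|S|}\det(\langle\vec v_i,\vec v_j\rangle)_{i,j\in S}$, where the empty determinant is $1$. The maximum is positive, so the vectors $\vec v_i$, $i\in S$, are independent. For $\vec u\in W$ we have $u_i=\langle\vec u,\vec v_i\rangle$. Thus $U$ is the orthogonal complement of their span in $W$, and $\dim U=\dim W-k$.

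Adding a vector to a family multiplies the Gram determinant by the squared distance of that vector from the span of the family. For $i\notin S$ this squared distance is $\|P_U\vec e_i\|^2$, which is at most $\eta$ by maximality. For $i\in S$ the leverage in $U$ is zero. This proves (i).

Comparing $S$ with $S\setminus\{i\}$ shows that each $\vec v_i$, $i\in S$, has squared distance at least $\eta$ from the span of the others. This squared distance is $1/(G^{-1})_{ii}$, which proves (ii).

Write $S=\{i_1,\dots,i_k\}$, and let $\vec q_1,\dots,\vec q_k$ be obtained from $\vec v_{i_1},\dots,\vec v_{i_k}$ by Gram--Schmidt. Then $\|Q\vec z\|^2=\sum_l\langle\vec q_l,\vec z\rangle^2$. The vector $\vec q_l$ vanishes at $i_1,\dots,i_{l-1}$, and its entry at $i_l$ is at least $\sqrt\eta$. Given all coordinates except $z_{i_l}$, we therefore have $|\langle\vec q_l,\vec z\rangle|<\sqrt\eta/2$ with probability at most $p$. So the conditional expectations of
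\[
\mathbf 1\{|\langle\vec q_l,\vec z\rangle|\le\delta\}\qquad\text{and}\qquad e^{-\langle\vec q_l,\vec z\rangle^2/(2\tau^2)}
\]
are at most $p$ and $p+e^{-\eta/(8\tau^2)}$, respectively. Take the product over $l$ and integrate out $z_{i_1},z_{i_2},\dots,z_{i_k}$ in this order. At step $l$, only the $l$th factor among those remaining depends on $z_{i_l}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Let $\phi_i$ be the characteristic function of $z_i$.

\textbf{A one-dimensional estimate.} For $a>0$ and $X\sim N(0,a/\tau^2)$, we claim that
\begin{equation}\label{eq:oned}
\big(\E|\phi_i(X)|^{1/a}\big)^2\le\min\{1,\kappa(a+\tau^2)\}.
\end{equation}
The bound $1$ is trivial. If $z_i'$ is an independent copy of $z_i$, then $|z_i-z_i'|\ge1/2$ with probability at least $1-p$. Let $D$ have the law of $|z_i-z_i'|$ conditioned on this event, and put $\beta=(1-p)/(2a)$. We have $|\phi_i|\le e^{-(1-|\phi_i|^2)/2}$ and $1-|\phi_i(x)|^2\ge(1-p)\E(1-\cos Dx)$. By Jensen's inequality,
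\[
|\phi_i(x)|^{1/a}\le\E\, e^{-\beta(1-\cos Dx)}.
\]
Fix $D\ge1/2$. The density of $DX$ is unimodal, with maximum at most $2\tau/\sqrt{2\pi a}$. The sum of a unimodal density over a progression of step $2\pi$ is at most $1/(2\pi)$ plus its maximum. This bounds the density of $DX$ modulo $2\pi$. Moreover, $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, so
\[
\int_{-\pi}^\pi e^{-\beta(1-\cos x)}dx\le\pi^{3/2}\sqrt{\frac a{1-p}} .
\]
Multiplying the two bounds gives
\[
\E|\phi_i(X)|^{1/a}\le\frac{\frac12\sqrt{\pi a}+\sqrt2\,\pi\tau}{\sqrt{1-p}} .
\]
Now~\eqref{eq:oned} follows from Cauchy--Schwarz and $\pi/4+2\pi^2<21$.

\textbf{Passing to dimension $d$.} Let $a_i$ be the rows of $A$ and put $F_i(x)=|\phi_i(x)|e^{-\tau^2x^2/2}\le1$. We have $\|P_W\vec z\|=\|A^{\mathsf T}\vec z\|$ and $\sum_i\langle a_i,\xi\rangle^2=\|\xi\|^2$. The Fourier representation of the Gaussian function therefore gives
\begin{equation}\label{eq:int}
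\E\, e^{-\|P_W\vec z\|^2/(2\tau^2)}\le\Big(\frac\tau{\sqrt{2\pi}}\Big)^d\int_{\R^d}\prod_iF_i(\langle a_i,\xi\rangle)\,d\xi .
\end{equation}
Let $\nu$ be $\mu$ conditioned on $\mathcal B$. Discard the factors with $\nu_i=0$, and write the remaining product as
\[
\prod_{B:\,\nu(B)>0}\Big(\prod_{i\in B}F_i(\langle a_i,\xi\rangle)^{1/\nu_i}\Big)^{\nu(B)} .
\]
Apply H\"older's inequality, and in the integral belonging to $B$ change variables to $A_B\xi$. The right side of~\eqref{eq:int} is then at most
\[
\prod_B|\det A_B|^{-\nu(B)}\prod_{i:\,\nu_i>0}J_i^{\nu_i},\qquad J_i=\frac\tau{\sqrt{2\pi}}\int_\R F_i(x)^{1/\nu_i}dx .
\]
By~\eqref{eq:oned} with $a=\nu_i$, we have $J_i^2\le\nu_i\min\{1,\kappa(\nu_i+\tau^2)\}$. Since $\det(A_B)^2=\mu(\mathcal B)\nu(B)$, the first product equals $\mu(\mathcal B)^{-1/2}e^{\operatorname{Ent}(\nu)/2}$, where $\operatorname{Ent}$ is Shannon entropy. Subadditivity of entropy, applied to the indicators $\mathbf 1\{i\in B\}$, gives
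\[
\operatorname{Ent}(\nu)\le\sum_i\Big(\nu_i\ln\frac1{\nu_i}+(1-\nu_i)\ln\frac1{1-\nu_i}\Big)\le\sum_i\nu_i\ln\frac e{\nu_i}.
\]
The factors $\nu_i^{\nu_i/2}$ cancel, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Put $\lambda=p/2$. Suppose first that a subspace $U$ has dimension $m$ and that all its leverages are at most $\eta$. Lemma~\ref{lem:fourier}, with $\mathcal B$ the family of all $m$-subsets, and~\eqref{eq:const} give
\begin{equation}\label{eq:flat}
\E\, e^{-\|P_U\vec z\|^2/(2\tau^2)}\le(2e\kappa\eta)^{m/2}\le(2/3)^{m/2}\lambda^m\qquad(\tau^2\le\eta).
\end{equation}
Take $\tau^2=\eta$ in~\eqref{eq:markov}. Since $e^{\delta^2/(2\eta)}\le e^{1/8}<\sqrt{3/2}$, we obtain for $m\ge1$
\begin{equation}\label{eq:flat2}
\Pr\{\|P_U\vec z\|\le\delta\}\le\lambda^m .
\end{equation}
Both bounds are trivially true for $m=0$.

\textbf{Parts (i) and (ii).} Apply Lemma~\ref{lem:pivot} to $W$ and put $m=d-k$. We have $\|P_W\vec z\|^2=\|Q\vec z\|^2+\|P_U\vec z\|^2$, and $P_U\vec z$ depends only on $(z_i)_{i\notin S}$. By Lemma~\ref{lem:pivot}(iii) and~\eqref{eq:flat2}, the probability in (i) is at most $p^k\lambda^m\le p^d$.

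For (ii), put $\ell=\ln(ed/t^2)\ge1$ and $\tau^2=\eta/(8\ell)$. By~\eqref{eq:markov}, Lemma~\ref{lem:pivot}(iii) and~\eqref{eq:flat}, the probability is at most
\[
e^{4\ell t^2/\eta}(p+e^{-\ell})^d\le p^d\exp\Big(\frac{4\ell t^2}\eta+\frac{t^2}{ep}\Big)\le p^de^{5\ell t^2/\eta}.
\]

\textbf{Part (iii), step 1: a substitute for the bias.} This time apply Lemma~\ref{lem:pivot} to $W_0=W\cap\vec1^{\,\perp}$, obtaining $S$, $k$, $U$, $G$ and $\vec v_i$. Put $m=\dim U=d-1-k$ and $\vec u=\vec1/\sqrt N$. Define
\[
\vec w=\vec u-\sum_{i\in S}(G^{-1}\vec u_S)_i\,\vec v_i\in W,\qquad R=\|\vec w\|,
\]
where a set in a subscript denotes restriction to those coordinates. The $j$th coordinate of $\vec v_i$ is $\langle\vec v_i,\vec v_j\rangle$, so $\vec w$ vanishes on $S$. Also $\vec w\perp U$ and $\langle\vec w,\vec u\rangle=1$. By Lemma~\ref{lem:pivot}(ii),
\begin{equation}\label{eq:R}
1\le R^2=1+\vec u_S^{\,\mathsf T}G^{-1}\vec u_S\le1+\frac{(d-1)^2}{\eta N}.
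\end{equation}
Let $W'=U\oplus\R\vec w\subseteq W$. All its vectors vanish on $S$, so Lemma~\ref{lem:pivot}(iii) gives
\[
\Pr\{\|P_W\vec z\|\le t\}\le p^k\Pr\{\|P_{W'}\vec z\|\le t\}.
\]
In view of~\eqref{eq:R}, it remains to prove
\begin{equation}\label{eq:goal}
\Pr\{\|P_{W'}\vec z\|\le t\}\le CR^3p^m(t+N^{-1/2}).
\end{equation}
Put $\gamma=16(m+1)R^4/N$. Since $\sqrt{m+1}\le2^m$,
\begin{equation}\label{eq:gamma}
\lambda^m\sqrt\gamma\le4R^2p^m/\sqrt N .
\end{equation}
If $\gamma>\eta$, then~\eqref{eq:flat2} bounds the probability in~\eqref{eq:goal} by $\lambda^m\le\lambda^m\sqrt{\gamma/\eta}$, and we are done. So assume $\gamma\le\eta$.

\textbf{Step 2: conditioning the distribution on bases.} Let $A$ and $\mu$ be associated with $W'$, and let $a_i$ be the rows of $A$. The leverages in $W'$ are
\[
h_i=\|a_i\|^2=\|P_U\vec e_i\|^2+w_i^2/R^2 .
\]
Let $T=\{i:h_i\le4(m+1)R^2/N\}$, and let $\mathcal B$ be the family of $(m+1)$-subsets that meet $T$. Since $\sum_ih_i=m+1$, we have $|T^c|\le N/(4R^2)$. Hence
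\[
1=\langle\vec w,\vec u\rangle\le\|\vec w_T\|+R\sqrt{|T^c|/N}\le\|\vec w_T\|+\tfrac12 .
\]
The matrix $E=A_{T^c}^{\mathsf T}A_{T^c}$ has all its eigenvalues in $[0,1]$. Testing it on the unit vector $A^{\mathsf T}\vec w/R$ shows that its least eigenvalue is at most $1-\|\vec w_T\|^2/R^2$. By Cauchy--Binet,
\begin{equation}\label{eq:mass}
\mu(\mathcal B)=1-\det E\ge\frac1{4R^2}.
\end{equation}
The conditional probabilities $\nu_i$ satisfy
\begin{equation}\label{eq:nu}
\sum_i\nu_i=m+1,\qquad\sum_{i\in T}\nu_i\ge1,\qquad\nu_i\le\gamma\ \ (i\in T),\qquad\nu_i\le h_i\ \ (i\notin T).
\end{equation}
The first two relations follow from the definition of $\mathcal B$. The third follows from $\nu_i\le h_i/\mu(\mathcal B)$ and~\eqref{eq:mass}.

The fourth is trivial if $\mu(\mathcal B)=1$. Otherwise, $\mu$ conditioned on $B\cap T=\emptyset$ is the distribution associated with the matrix $A_{T^c}E^{-1/2}$, whose columns are orthonormal. Under this distribution, an index $i\notin T$ belongs to $B$ with probability $a_i^{\mathsf T}E^{-1}a_i\ge h_i$. As $h_i$ is a weighted average of this probability and $\nu_i$, we get $\nu_i\le h_i$.

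\textbf{Step 3: the Fourier bound.} Put $\tau=\max\{t,\sqrt\gamma\}\le\sqrt\eta$ and $\beta_i=(e\min\{1,\kappa(\nu_i+\tau^2)\})^{1/2}$. By~\eqref{eq:const} and~\eqref{eq:nu}, the indices fall into three groups.
\begin{itemize}
\item If $i\in T$, then $\beta_i\le\lambda\tau/\sqrt\eta$. These indices have total weight $\sum\nu_i\ge1$.
\item If $i\notin T$ and $h_i\le2\eta$, then $\beta_i\le\lambda$.
\item If $i\notin T$ and $h_i>2\eta$, then $\beta_i\le\sqrt e$. Here $\nu_i\le h_i\le2w_i^2/R^2$, so these indices have total weight at most $2$.
\end{itemize}
Therefore
\[
\prod_i\beta_i^{\nu_i}\le\lambda^{m+1}\cdot\frac\tau{\sqrt\eta}\cdot\frac e{\lambda^2}.
\]
By~\eqref{eq:markov}, Lemma~\ref{lem:fourier} and~\eqref{eq:mass},
\[
\Pr\{\|P_{W'}\vec z\|\le t\}\le\sqrt e\cdot2R\prod_i\beta_i^{\nu_i}\le CR\lambda^m(t+\sqrt\gamma).
\]
Together with~\eqref{eq:gamma}, this proves~\eqref{eq:goal}.
\end{proof}

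\begin{proof}[Proof of Theorem~\ref{thm:single}]
\textbf{Upper bounds.} By Lemma~\ref{lem:reduce},
\[
\Pr\{N\Gamma\le t^2\}\le\sum_{j=1}^K\Pr\{\|P_V(\vec y-\vec f_j)\|\le t\}.
\]
For (a), apply Lemma~\ref{lem:flag} with $W=V$ and $d=K+1$. For (b), apply Lemma~\ref{lem:ball}(i) and (iii) to the same space. For (c), apply Lemma~\ref{lem:ball}(ii) to the $K$-dimensional subspace $V\cap\vec1^{\,\perp}$. The factor $K$ is absorbed because $K\le(eK/t^2)^{t^2}$ for $1\le t^2\le K$.

\textbf{Lower bounds.} In Example~\ref{ex:sharp}, $Z$ is a sum of $\lfloor n/2\rfloor$ independent copies of $Y_1-Y_2$ and at most one further bounded term. The variable $Y_1-Y_2$ is symmetric, is integer-valued, and takes the values $0$ and $1$ with positive probability. The local limit theorem~\cite[Chapter VII]{Petrov} gives, uniformly over integers $x$,
\[
\sqrt n\,\Pr\{Z=x\}=\alpha_p\,e^{-x^2/(2n\operatorname{Var}Y)}+o(1).
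\]
For bounded $n$ we can use $\Pr\{Z=0\}\ge p^n$. Hence there is $c_0\in(0,1]$, depending only on $p$, such that
\begin{equation}\label{eq:LLT}
\Pr\{|Z|\le t\sqrt n\}\ge c_0(t+N^{-1/2})\qquad(0\le t\le1).
\end{equation}

Take $M=K+1$ and put $q=\Pr\{Y=1\}/p=\min\{1,(1-p)/p\}$. With probability $Kqp^K$, one of $Y_1,\dots,Y_K$ equals $1$ and the others equal $0$. This event is independent of $Z$, so~\eqref{eq:example} gives
\[
\Pi(t)\ge Kqp^K\Pr\{|Z|\le t\sqrt n\}.
\]
By~\eqref{eq:LLT}, this proves (b). It also proves (a), because $q=1$ for $p\le1/2$ and $n=N-K\sim N$.

For (c), let $l=\lfloor t^2\rfloor\ge t^2/2$. Suppose that exactly $l$ of $Y_1,\dots,Y_K$ equal $1$, the others equal $0$, and $|Z|\le\sqrt n$. Then~\eqref{eq:example} gives $N\Gamma\le(l-1)+1\le t^2$. Thus
\[
\Pi(t)\ge c_0\binom Klq^lp^K\ge p^K(c_0qK/t^2)^l .
\]
If $K/t^2\ge e/(c_0q)^2$, then $c_0qK/t^2\ge(eK/t^2)^{1/2}\ge1$, and the bound follows.
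\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
By Lemma~\ref{lem:reduce}, $\Gamma\ge0$, and $\Gamma=0$ implies that for some $j$ the vector $\vec r_j=\vec y-\vec f_j$ is orthogonal to $\vec1$ and to every component. In the first case, $\langle\vec r_j,\vec1\rangle=0$ places $\vec f_j$ in a fixed affine hyperplane, which has probability zero.

In the second case, Hoeffding's inequality shows that $\vec r_j$ has fewer than $(1-p)N/2$ nonzero entries with probability at most $e^{-(1-p)^2N/2}$. Given any $\vec f_j$ outside this event, the $K-1$ equations $\langle\vec r_j,\vec f_l\rangle=0$, $l\ne j$, are independent events. Each has probability at most $\rho(\lceil(1-p)N/2\rceil)$. The equation $\langle\vec r_j,\vec1\rangle=0$ depends only on $\vec f_j$ and has probability at most $\rho(N)$. Apply Lemma~\ref{lem:LO} and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
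\textbf{Part (a).} The proof of Theorem~\ref{thm:single} uses the network only through Lemma~\ref{lem:reduce} and~\eqref{eq:example}. Both hold for every architecture.

\textbf{Part (b).} Let $F$ be the $M$-dimensional space of vectors that are constant on each class. It contains every $\vec f_j$ and every $\vec g_{\mathbf\Theta}$, and $\bar y=P_F\vec y$. So $\bar y=\vec f_j$ implies $\Gamma=0$.

Conversely, let $f_j$ be a best component and suppose that $\bar y\ne\vec f_j$. Then $\vec y-\vec f_j$ is not orthogonal to $F$. For continuous nonpolynomial $\sigma$, the functions $\sigma\circ L$ span a subspace of $C(\R^K)$ that is dense for uniform convergence on compact sets~\cite{LLPS}. Restricting to $M$ points shows that the output vectors of the units $\psi=\sigma(L(f_1,\dots,f_K))$ span $F$. Some such unit therefore has $\langle\vec y-\vec f_j,\vec\psi\rangle\ne0$, and so $\Loss(f_j+a\psi)<\Loss(f_j)$ for some $a$. Compute $\psi$ in the first layer, and pass $f_j+a\psi$ through the remaining layers using $\sigma_\epsilon$. For small $\epsilon$ the inequality persists, so $\Gamma>0$.

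The event $\bar y=\vec f_j$ prescribes the sum of the labels in each class, so its probability is at most $\rho(N,M)$. A union bound and Lemma~\ref{lem:flag} give the upper bounds. Example~\ref{ex:sharp} has exactly $M$ classes. For $p\le1/2$, \eqref{eq:example} shows that it fails with probability at least $Kp^{M-1}\Pr\{Z=0\}$. This is $(\alpha_p+o(1))Kp^{M-1}/\sqrt N$ when $M=o(N)$.

\textbf{Part (c).} Let $\vec r=\vec y-\vec f_j$ be the residual of a best component; we may assume $\vec r\ne0$. Suppose that the positive entries carry at least half of $\|\vec r\|^2$, the other case being symmetric. List them as $r_{(1)}\ge r_{(2)}\ge\cdots$. Choose $l\le k$ to maximize $\Delta=l\,r_{(l)}^2$. Then $r_{(i)}^2\le\Delta/\min\{i,k\}$ for all $i$, so
\[
\tfrac12\|\vec r\|^2\le\Delta(1+\ln k+N/k).
\]
Let $J$ be the set of the $l$ examples with the largest residuals. Adding $r_{(l)}\mathbf 1_J$ to $\vec f_j$ reduces the squared error by
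\[
\sum_{i\le l}\big(2r_{(i)}r_{(l)}-r_{(l)}^2\big)\ge\Delta .
\]
It remains to show that the cascade can approximate $\vec f_j+r_{(l)}\mathbf 1_J$.

Since $M=N$, some linear combination $u$ of the components takes distinct values on all the examples. Let $u_1<\dots<u_l$ be its values on $J$. Take $\zeta>0$ smaller than every gap between values of $u$, and $\Lambda$ larger than their range. Start with $b=0$, and for $a=1,\dots,l$ perform the two updates
\[
b\leftarrow\mathbf 1\{u-u_a+\zeta+\Lambda b>0\},\qquad b\leftarrow\mathbf 1\{u_a+\zeta-u-\Lambda(1-b)>0\}.
\]
The first switches on all examples with $u\ge u_a$, and the second switches off all those with $u>u_a$. After $2l$ updates, $b=\mathbf 1_J$.

Each update thresholds an affine function of $(b,f_1,\dots,f_K)$ that is nonzero on every example. Hence $2l$ sufficiently steep logistic layers approximate $\mathbf 1_J$ arbitrarily well. The remaining $H-2l\ge1$ layers pass on $f_j+r_{(l)}b$ using $\sigma_\epsilon$. Thus $N\Gamma\ge\Delta$, which completes the proof.
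\end{proof}

\end{document}
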